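\documentclass{article}
\usepackage[height=8.4in,width=5.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Gc}{\mathcal{G}}

\begin{document}

\title{Elementary Convergence Proofs for Inference with the\\
Elliptical Gamma Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hosseini, Sra, Theis and Bethge introduced two fixed-point algorithms for
maximum likelihood (ML) estimation of the scatter matrix of an
\emph{elliptical gamma distribution}. We give short, self-contained proofs
that both converge from every positive definite starting point. When the
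log-likelihood is concave, expanding one square shows that it increases at
each step. When it is nonconcave, one chord inequality for a concave function
gives convergence and uniqueness together, with no assumption that an ML
estimate exists. The proofs also close gaps in the original arguments.
\end{abstract}

\section{Introduction}

Scatter matrices of non-Gaussian models are commonly fitted by iterating the
likelihood equation~\cite{tyler,kent,conic}. Such iterations take a line to
write down, but their analysis usually calls on existence criteria, uniqueness
theorems and fixed-point theory.

Our subject is the \emph{elliptical gamma distribution} (EGD) on $\reals^q$,
whose density is
\begin{equation}
p(x)\ \propto\ (\det\Sigma)^{-1/2}\,(x^\top\Sigma^{-1}x)^{a-q/2}
\exp\bigl(-x^\top\Sigma^{-1}x/b\bigr),
\end{equation}
with scatter $\Sigma\succ0$, shape $a>0$ and scale $b>0$. The main theoretical
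result of Hosseini, Sra, Theis and Bethge~\cite{egd} is that their fixed-point
method for estimating $\Sigma$ converges to the global optimum. The result has
two halves: \cite[Theorem~2]{egd} for $a\ge q/2$, and \cite[Theorem~7]{egd}
for $a<q/2$. The second half asserts convergence even when the likelihood has
no maximizer.

\subsection{Summary of main results}

We prove both halves, for the same iterations and the same scale factors,
using only elementary matrix inequalities.

For $a\ge q/2$, the proof in~\cite{egd} applies Brouwer's theorem to every
power of the update map. It then uses the claim that an iteration converges if
each of these powers has a unique fixed point~\cite[Proposition~5]{egd}. That
claim fails for an irrational rotation of a disc. Theorem~\ref{thm:concave}
below replaces the whole argument by an ascent inequality.

For $a<q/2$, the proof in~\cite{egd} shows that the extreme eigenvalues of an
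auxiliary matrix $N_p$ are monotone. This gives convergence of two numbers,
but not of any matrix. In Theorem~\ref{thm:nonconcave} the monotonicity takes
two displayed lines. Convergence follows by trapping the iterates between
orbits of the unscaled iteration, whose inverses all have the same limit
(Lemma~\ref{lem:chord}). This lemma also makes a separate uniqueness proof
unnecessary. The appendix is needed for one statement only: that $N_p$ itself
converges when there is no ML estimate.

\section{Background}

We write $\preceq$ for the semidefinite order, and use the words
\emph{monotone} and \emph{concave} with respect to it. Recall that inversion
reverses this order on positive definite matrices. Recall also that for
$A\succ0$ the function $S\mapsto\log\det S-\tr(SA)$ is strictly concave, with
maximizer $A^{-1}$.

For $y\neq0$ and $\Gamma\succeq0$ define
\begin{equation}\label{eq:phi}
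\phi_y(\Gamma):=\inf\{v^\top\Gamma v:\ v^\top y=1\}.
\end{equation}
As an infimum of monotone linear functions, $\phi_y$ is monotone, concave and
homogeneous of degree one. For $\Gamma\succ0$, the Cauchy--Schwarz inequality
gives $\phi_y(\Gamma)=1/(y^\top\Gamma^{-1}y)$.

\subsection{ML estimation}

For $a<q/2$ the EGD likelihood equation has the form of a regularized Tyler
equation. The unscaled iteration is known to converge under conditions which
guarantee a solution. The known proofs track extreme eigenvalues in the manner
of Tyler~\cite{tyler,kent,ollila}, or combine majorization--minimization with
coercivity and uniqueness~\cite{sun}, or use contraction in the Thompson
metric~\cite{conic}. Closest to our approach are Chen, Wiesel and
Hero~\cite{chen}, who apply concave Perron--Frobenius theory to a
trace-normalized iteration. Comparing the orbits of a monotone concave map is
a classical idea~\cite{kras}. Our additional observation is that the EGD map
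sends $0$ to $I$, so that a single orbit controls all the others, even in the
absence of a fixed point. Singular limits of the unregularized Tyler iteration
were recently studied by Lerman and Zhang~\cite{lerman} and by
Holmes~\cite{holmes}, who assume a unique densest subspace. We need no such
assumption for the EGD iteration.

For $a\ge q/2$ the update of~\cite{egd} is a matrix analogue of Cover's
multiplicative algorithm~\cite{cover}. Different analogues are used in quantum
tomography~\cite{rehacek,lin}, and one of them can decrease the
likelihood~\cite{rehacek}. We know of no earlier ascent proof for the update
of~\cite{egd}. After a change of variables, our Lemma~\ref{lem:square} is a
case of the data-processing inequality for the sandwiched R\'enyi divergence
of order two~\cite{renyi}, which suggested it. We prove it directly.

\section{Maximum likelihood parameter estimation}

As in~\cite{egd}, the parameters $a$ and $b$ are fixed, and the samples
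$x_1,\dots,x_n$ are nonzero and span $\reals^q$. We use the coordinates of
that paper:
\[
c=\frac{q-2a}{n},\qquad B=\frac{2}{bn}\sum_{i=1}^n x_ix_i^\top,\qquad
y_i=B^{-1/2}x_i,\qquad \Gamma=B^{-1/2}\Sigma B^{-1/2}.
\]
With $S=\Gamma^{-1}$, the log-likelihood is a constant plus $\frac n2f(S)$,
where
\begin{equation}\label{eq:f}
f(S)=\log\det S-\tr S-c\sum_{i=1}^n\log(y_i^\top Sy_i).
\end{equation}
We call $\Gamma\succ0$ an \emph{ML estimate} if $\Gamma^{-1}$ maximizes $f$.
The gradient is $\nabla f(S)=\Gamma-F(\Gamma)$, where
\begin{equation}\label{eq:F}
F(\Gamma):=I+T(\Gamma),\qquad
T(\Gamma):=c\sum_{i=1}^n\phi_{y_i}(\Gamma)\,y_iy_i^\top .
\end{equation}
The sign of $c$ decides which algorithm is used.

\subsection{The concave case: $c\le0$}

Here $f$ is strictly concave, and the algorithm is $S_{k+1}=\Gc(S_k)$ with
\begin{equation}\label{eq:G}
\Gc(S):=I+|c|\sum_{i=1}^n\frac{S^{1/2}y_iy_i^\top S^{1/2}}{y_i^\top Sy_i}
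=S^{1/2}\bigl(I+\nabla f(S)\bigr)S^{1/2}.
\end{equation}

\begin{theorem}\label{thm:concave}
Let $c\le0$. Then $\Gc$ has exactly one fixed point $S^*\succ0$. It maximizes
$f$, and $S_k\to S^*$ for every $S_0\succ0$.
\end{theorem}

The proof rests on one inequality.

\begin{lemma}\label{lem:square}
Let $X,R\succ0$ satisfy $XRX=\sum_i w_iu_iu_i^\top$, a finite sum with unit
vectors $u_i$ and weights $w_i\ge0$. Put $r_i=u_i^\top Ru_i$. Then
$\sum_i w_i/r_i\le\tr X^2$.
\end{lemma}

\begin{proof}
Let $s=\sum_iw_i/r_i$ and $E=\sum_i(w_i/r_i)X^{-1/2}u_iu_i^\top X^{-1/2}$, so
that $\tr(XE)=s$. The numbers $\kappa_{ij}=(u_i^\top X^{-1}u_j)^2$ are
symmetric in $i,j$, and $\sum_jw_j\kappa_{ij}=r_i$. Since
$2/(r_ir_j)\le r_i^{-2}+r_j^{-2}$,
\[
\tr E^2=\sum_{i,j}\frac{w_iw_j\kappa_{ij}}{r_ir_j}
\le\sum_{i,j}\frac{w_iw_j\kappa_{ij}}{r_i^2}=s .
\]
Hence $0\le\tr(X-E)^2\le\tr X^2-2s+s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
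Given $S\succ0$, put $X=S^{1/2}$ and $R=X^{-1}\Gc(S)X^{-1}=I+\nabla f(S)$.
As the vectors $u_i$, take the $n$ vectors $Xy_i/\|Xy_i\|$, each with weight
$|c|$, followed by an orthonormal eigenbasis of $R$, each with weight $1$.
Then $\sum_iw_iu_iu_i^\top=\Gc(S)=XRX$, and so $\tr\Gc(S)=\sum_iw_i$.

For $i\le n$ we have $r_i=y_i^\top\Gc(S)y_i/y_i^\top Sy_i$. The remaining
$r_i$ are the eigenvalues of $R$, and their product is $\det\Gc(S)/\det S$.
Lemma~\ref{lem:square} therefore gives
\begin{equation}\label{eq:ascent}
f(\Gc(S))-f(S)=\sum_{i=1}^{n+q}w_i(\log r_i-1)+\tr X^2
\ \ge\ \sum_{i=1}^{n+q}w_i\Bigl(\log r_i-1+\frac1{r_i}\Bigr).
\end{equation}
Now $\log r-1+1/r\ge0$, with equality only at $r=1$. Thus
$f(\Gc(S))\ge f(S)$, and equality forces $R=I$, that is, $\nabla f(S)=0$.

For $k\ge1$ the iterates lie in the compact set
$I\preceq S\preceq(1+|c|n)I$, so the nondecreasing sequence $f(S_k)$
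converges. By continuity, every limit point $\bar S$ satisfies
$f(\Gc(\bar S))=f(\bar S)$, and hence is a critical point of $f$. A strictly
concave function has at most one critical point, which is its maximizer. So
$S_k$ converges to this maximizer. By~\eqref{eq:G}, the fixed points of $\Gc$
are exactly the critical points of $f$.
\end{proof}

\subsection{The nonconcave case: $c>0$}

By~\eqref{eq:phi}, the map $T$ is now monotone, concave and homogeneous on the
cone $\Gamma\succeq0$. A composition of monotone concave maps is monotone and
concave, so every iterate $F^k$ has both properties. For $\Gamma\succ0$ we
also have
\begin{equation}\label{eq:trace}
\tr\bigl[\Gamma^{-1}(\Gamma-T(\Gamma))\bigr]=q-cn=2a>0 .
\end{equation}

The algorithm of~\cite{egd} rescales $F$ at every step:
\begin{equation}\label{eq:iter}
N_p=\Gamma_p^{-1/2}F(\Gamma_p)\Gamma_p^{-1/2},\qquad
\Gamma_{p+1}=\alpha_p\Gamma_p^{1/2}N_p\Gamma_p^{1/2}=\alpha_pF(\Gamma_p).
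\end{equation}
Its three rules for choosing $\alpha_p$ can be stated as one. With
$D_p=F(\Gamma_p)-T(F(\Gamma_p))$,
\begin{equation}\label{eq:alpha}
1/\alpha_p\ \text{ is the point of }\
[\lambda_{\min}(D_p),\lambda_{\max}(D_p)]\ \text{ nearest to }1 .
\end{equation}
This point is positive, because $\lambda_{\max}(D_p)>0$ by~\eqref{eq:trace}.

We begin with the unscaled iteration.

\begin{lemma}\label{lem:chord}
There is a nonzero matrix $S_\infty\succeq0$ such that
$F^k(\Gamma)^{-1}\to S_\infty$ for every $\Gamma\succeq0$.
\end{lemma}

\begin{proof}
Put $A_k=F^k(0)$. Since $A_1=I\succeq A_0$, the sequence $A_k$ increases, so
$A_k^{-1}$ decreases to some $S_\infty\succeq0$. The inequality
$A_k\preceq A_{k+1}$ reads $A_k-T(A_k)\preceq I$. Hence
$\tr A_k^{-1}\ge2a$ by~\eqref{eq:trace}, and $S_\infty\ne0$.

Fix $y\ne0$, and choose $t\ge1$ with $\Gamma\preceq tI$. The function
$g_k=\phi_y\circ F^k$ is monotone and concave, and $I$ lies on the segment
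from $0$ to $tI$. Therefore
\begin{equation}\label{eq:chord}
g_k(0)\le g_k(\Gamma)\le g_k(tI)\le g_k(0)+t\,\bigl[g_k(I)-g_k(0)\bigr].
\end{equation}
The sequence $g_k(0)$ increases to $1/(y^\top S_\infty y)\in(0,\infty]$, and
$g_k(I)=g_{k+1}(0)$. If the limit is finite, the bracket tends to zero, so
$g_k(\Gamma)$ has the same limit. If it is infinite, the first inequality
gives the same conclusion. Thus
$y^\top F^k(\Gamma)^{-1}y\to y^\top S_\infty y$ for every $y$.
\end{proof}

\begin{theorem}\label{thm:nonconcave}
Let $c>0$ and $\Gamma_0\succ0$, and run~\eqref{eq:iter} with the
rule~\eqref{eq:alpha}. Denote the largest and smallest eigenvalues of $N_p$ by
$\lambda_{1,p}$ and $\lambda_{q,p}$.
\begin{enumerate}[(i)]
\item The condition $\lambda_{q,p}\le1\le\lambda_{1,p}$ holds for all
$p\ge1$. For every $p\ge0$ at which it holds,
\[
\lambda_{q,p}\le\lambda_{q,p+1}\le1\le\lambda_{1,p+1}\le\lambda_{1,p}.
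\]
\item We have $\Gamma_p^{-1}\to S_\infty$ and $\sum_p|\log\alpha_p|<\infty$.
In particular, $\alpha_p\to1$.
\item An ML estimate exists if and only if $S_\infty$ is nonsingular. In that
case it is the only fixed point of $F$, the iterates $\Gamma_p$ converge to
it, and $N_p\to I$.
\item The matrices $N_p$ converge also when no ML estimate exists.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i).} By the homogeneity of $T$,
\[
\Gamma_{p+1}^{1/2}(I-N_{p+1})\Gamma_{p+1}^{1/2}
=\Gamma_{p+1}-F(\Gamma_{p+1})=\alpha_pD_p-I .
\]
By~\eqref{eq:alpha} the right side is neither positive nor negative definite,
so $\lambda_{q,p+1}\le1\le\lambda_{1,p+1}$. If $\alpha_p>1$ it is negative
semidefinite, and so $\lambda_{q,p+1}=1$. If $\alpha_p<1$ it is positive
semidefinite, and so $\lambda_{1,p+1}=1$.

Suppose that $\lambda:=\lambda_{1,p}\ge1$. If $\alpha_p<1$, then
$\lambda_{1,p+1}=1\le\lambda$. Otherwise $\alpha_p\lambda\ge1$, and
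$\Gamma_{p+1}\preceq\alpha_p\lambda\Gamma_p$ gives
\[
F(\Gamma_{p+1})\preceq I+\alpha_p\lambda T(\Gamma_p)
\preceq\alpha_p\lambda F(\Gamma_p)=\lambda\Gamma_{p+1}.
\]
Again $\lambda_{1,p+1}\le\lambda$. Taking $\lambda=\lambda_{q,p}\le1$ and
reversing every inequality gives $\lambda_{q,p+1}\ge\lambda_{q,p}$.

\medskip\noindent\textbf{(ii).} If every $\alpha_p$ equals $1$, this is
Lemma~\ref{lem:chord}. Two cases remain.

\smallskip\noindent\emph{Case I: $\alpha_{m-1}>1$ for some $m\ge1$.}
Then $\lambda_{q,m}=1$, and by~(i) $\lambda_{q,p}=1$ for all $p\ge m$. For
such $p$ we thus have $\Gamma_p\preceq F(\Gamma_p)$, and by monotonicity
$\Gamma_p\preceq F(\Gamma_p)\preceq F^2(\Gamma_p)\preceq\cdots$. The second of
these inequalities says that $D_p\preceq I$. Hence $\alpha_p\ge1$ and
$\Gamma_{p+1}\succeq F(\Gamma_p)$. By induction,
\begin{equation}\label{eq:trap}
F^{p-m}(\Gamma_m)\preceq\Gamma_p\preceq F^k(\Gamma_p)
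\qquad(p\ge m,\ k\ge0).
\end{equation}
Invert, and let $k\to\infty$ and then $p\to\infty$. Lemma~\ref{lem:chord}
gives $\Gamma_p^{-1}\to S_\infty$. Moreover
$\Gamma_{p+1}\succeq\alpha_p\Gamma_p$, so the product
$\alpha_m\cdots\alpha_{p-1}$ lies between $1$ and
$\tr\Gamma_m^{-1}/\tr\Gamma_p^{-1}$. This ratio has a finite positive limit,
because $S_\infty\ne0$. The numbers $\log\alpha_p$, $p\ge m$, have one sign,
so they are absolutely summable.

\smallskip\noindent\emph{Case II: $\alpha_{m-1}<1$ for some $m\ge1$.}
Now $\lambda_{1,p}=1$ for all $p\ge m$. The argument of Case~I applies with
every matrix inequality reversed and with $\alpha_p\le1$.

\medskip\noindent\textbf{(iii).} An ML estimate $\Gamma$ is a fixed point of
$F$, and by Lemma~\ref{lem:chord} any fixed point satisfies
$\Gamma^{-1}=S_\infty$. Conversely, let $S_\infty\succ0$. We use the standard
minorization step, as in~\cite{sun}. Given $\Gamma\succ0$, bound each term
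$\log(y_i^\top Sy_i)$ in~\eqref{eq:f} by its tangent at $S=\Gamma^{-1}$. This
yields
\[
f(S)\ge\log\det S-\tr\bigl(SF(\Gamma)\bigr)+\text{const},
\]
with equality at $S=\Gamma^{-1}$. The right side is largest at
$S=F(\Gamma)^{-1}$, so $f(\Gamma^{-1})\le f(F(\Gamma)^{-1})$. Iterating and
applying Lemma~\ref{lem:chord}, we get $f(\Gamma^{-1})\le f(S_\infty)$. Hence
$S_\infty^{-1}$ is an ML estimate. By~(ii) and continuity,
$\Gamma_p\to S_\infty^{-1}$ and $N_p\to I$.

\medskip\noindent\textbf{(iv).} This is proved in Appendix~\ref{app:N}.
\end{proof}

\begin{rmk}
Theorem~\ref{thm:nonconcave} contains \cite[Theorem~7]{egd}, whose convergence
claim refers to the formula for $N_p$. The singular limit mentioned in
\cite[Remark~8]{egd} is obtained here as the limit of $\Gamma_p^{-1}$. The
matrices $\Gamma_p$ themselves cannot converge when there is no ML estimate,
since by (ii) and (iii) they are then unbounded.

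This case does occur for spanning data. Take $q=2$ and $a=1/4$, with samples
$e_1,e_1,e_2$ from the standard basis. Then $c=1/2$ and
$F(\Gamma)\succeq I+\phi_{e_1}(\Gamma)e_1e_1^\top$. Hence
$\phi_{e_1}(F(\Gamma))\ge1+\phi_{e_1}(\Gamma)$, and $F$ has no fixed point.
\end{rmk}

\section{Discussion and future work}

Each algorithm converges because of a single inequality: \eqref{eq:ascent} in
the concave case and \eqref{eq:chord} in the nonconcave case. Neither proof
needs a fixed-point theorem or a criterion for the ML estimate to exist.

We have not studied rates of convergence, nor the alternative trace rule for
$\alpha_p$ in \cite[Remark~9]{egd}, which lies outside the theorems of that
paper. Since $S_\infty$ does not depend on the starting point, its kernel is a
natural candidate for subspace recovery. It would be interesting to compare it
with the subspace found by Tyler's iteration~\cite{lerman}.

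\appendix

\section{Proof of Theorem~\ref{thm:nonconcave}(iv)}\label{app:N}

We use two standard facts~\cite{bhatia}: the entrywise square of a real
positive semidefinite matrix is positive semidefinite, and
$0\preceq U\preceq V$ implies $U^{1/2}\preceq V^{1/2}$. Step~1 is a variant of
the known convergence of symmetric averaging schemes (see~\cite{hendrickx}).
An entrywise square like the matrix $M_p$ below also appears in the
linearization of Tyler's weight iteration (see~\cite{holmes}).

Let $w_{i,p}=\phi_{y_i}(\Gamma_p)$, and for $p\ge1$ put
\[
u_{i,p}=\sqrt{w_{i,p}}\;\Gamma_p^{-1/2}y_i,\qquad
\rho_{i,p}=w_{i,p-1}/w_{i,p},\qquad z_{i,p}=1-\rho_{i,p}.
\]
The $u_{i,p}$ are unit vectors. Multiplying
$F(\Gamma_p)-F(\Gamma_{p-1})$ on both sides by $\Gamma_p^{-1/2}$ gives
\begin{equation}\label{eq:N}
N_p=\alpha_{p-1}^{-1}I+c\sum_jz_{j,p}\,u_{j,p}u_{j,p}^\top .
\end{equation}

\medskip\noindent\textbf{Step 1: the vectors $z_p\in\reals^n$ converge.}
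Let $v_i=N_p^{-1/2}u_{i,p}$. Then $v_i^\top N_pv_i=1$ and
\[
\|v_i\|^2=w_{i,p}\,y_i^\top F(\Gamma_p)^{-1}y_i=\alpha_p\rho_{i,p+1}.
\]
Evaluating the quadratic form~\eqref{eq:N} at $v_i$ therefore gives
$z_{p+1}=M_pz_p+\varepsilon_p$, where
\[
(M_p)_{ij}=c\,\bigl(u_{i,p}^\top N_p^{-1/2}u_{j,p}\bigr)^2,\qquad
\varepsilon_{i,p}=(\alpha_{p-1}^{-1}-\alpha_p^{-1})\|v_i\|^2 .
\]
By (i) we have $1/\lambda_{1,1}\le\|v_i\|^2\le1/\lambda_{q,1}$, so
$\sum_p\|\varepsilon_p\|<\infty$ by (ii).

The matrix $M_p$ is symmetric, positive semidefinite and entrywise
nonnegative. Its row sums are at most $1$, because
$c\sum_ju_{j,p}u_{j,p}^\top=N_p-\Gamma_p^{-1}\preceq N_p$. By Jensen's
inequality, $M_p$ does not increase the $\ell^m$ norm for any $m\ge1$. Since
the errors are summable, $\|z_p\|_m$ converges for every such $m$.

The power sums of orders $1,\dots,n$ determine $n$ numbers up to permutation.
Applied to the absolute values of the coordinates, this shows that $z_p$ has
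finitely many limit points. Also $0\preceq M_p\preceq I$, so
\[
\|z_p-M_pz_p\|_2^2\le\|z_p\|_2^2-\|M_pz_p\|_2^2\longrightarrow0,
\]
and hence $z_{p+1}-z_p\to0$. A bounded sequence with vanishing steps and
finitely many limit points converges.

Thus $\rho_i=\lim_p\rho_{i,p}$ exists, $\rho_i\ge1/\lambda_{1,1}>0$, and
$w_{i,p}^{1/p}\to1/\rho_i$. Finally $\rho_i\le1$, because
$1/w_{i,p}=y_i^\top\Gamma_p^{-1}y_i$ is bounded by (ii).

\medskip\noindent\textbf{Step 2: the sum in~\eqref{eq:N} converges.}
Let $\theta<1$ be one of the values $\rho_j$. Let $P$ be the orthogonal
projector onto the span of $\{y_j:\rho_j\le\theta\}$, and write
\[
\Gamma_p=U_p+V_p,\qquad
U_p=\alpha_{p-1}\,c\sum_{\rho_j\le\theta}w_{j,p-1}\,y_jy_j^\top .
\]
The matrix $V_p$ consists of $\alpha_{p-1}I$ and the terms with
$\rho_j>\theta$. Each weight in $U_p$ grows at exponential rate at least
$1/\theta$, while each term of $V_p$ has a strictly smaller rate. Hence
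$U_p\succeq\mu_pP$ for numbers $\mu_p>0$ with $\|V_p\|/\mu_p\to0$, where
$\|\cdot\|$ is the operator norm.

Put $Z_p=\Gamma_p^{-1/2}U_p^{1/2}$. Then $\|Z_p\|\le1$ and $Z_p=Z_pP$, so
$Z_p^\top Z_p\preceq P$. Monotonicity of the square root gives
$0\preceq\Gamma_p^{1/2}-U_p^{1/2}\preceq\|V_p\|^{1/2}I$. The identity
\[
U_p^{1/2}(P-PZ_p)=(\Gamma_p^{1/2}-U_p^{1/2})Z_p
\]
now shows that $\|P-PZ_p\|\le(\|V_p\|/\mu_p)^{1/2}\to0$. Therefore
\[
(Z_p-P)^\top(Z_p-P)\preceq(P-PZ_p)+(P-PZ_p)^\top\longrightarrow0 .
\]
So $Z_p\to P$, and
\[
\alpha_{p-1}\,c\sum_{\rho_j\le\theta}\rho_{j,p}\,u_{j,p}u_{j,p}^\top
=Z_pZ_p^\top\longrightarrow P .
\]
Subtracting these limits for consecutive values of $\theta$ shows that
$\sum_{\rho_j=\theta}u_{j,p}u_{j,p}^\top$ converges for each $\theta<1$. The
coefficients $z_{j,p}$ of these terms in~\eqref{eq:N} tend to $1-\theta$, and
the terms with $\rho_j=1$ tend to zero. Hence $N_p$ converges. \qed

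\end{document}
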